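# Exact Dependence of the Convergence Rate on Width in Neural Network Training for Classifying Data on Orthogonal Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of neurons sets the speed of gradient flow for a two-layer ReLU classifier. The loss is the population hinge loss, and the classes occupy orthogonal subspaces, as in the model of Long, Yin and Xin. Suppose a class has dimension $d\ge2$, is served by $k\ge2$ neurons, and has a radial density with a log-concave profile on a shell. Then the following holds from almost every initialization. (1) If $k\le d$, the neurons escape to infinity as a regular simplex, and the loss is asymptotic to an explicit multiple of $t^{-(k-1)/(k+1)}$. (2) If $k\ge d+1$, the weights converge, classification becomes perfect in finite time, and an initially positive loss has exact order $t^{-(d+1)/(d-1)}$. For general Lipschitz densities we show that only finitely many exponents can occur. In the radial case the slower ones belong to saddles at infinity, which we exclude by Brunn–Minkowski theory.

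## 1. Introduction

Global convergence theorems for neural networks usually need many more neurons than it takes to represent the target. They also tend to give only upper bounds on the loss, so they cannot say what one additional neuron contributes.

Long, Yin and Xin [9] introduced a linearly non-separable model in which this question can be asked at every width. Each class fills a shell in its own subspace. They found that training speeds up once the neurons of a class satisfy a *geometric condition* (GC): the origin is interior to their convex hull. Their convergence theorems assume that the weights stay bounded, and they leave open the relation between width and rate of convergence.

We find this relation for gradient flow. For a radial class of dimension $d$ with $k$ neurons, it is as follows.

| Width | Weights | Loss | Classification error |
|---|---|---|---|
| $k=2$ | grow like $t^{1/3}$ | $t^{-1/3}$ | $t^{-1/3}$ |
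| $3\le k\le d$ | grow like $t^{1/(k+1)}$ | $t^{-(k-1)/(k+1)}$ | $\exp(-(c+o(1))t^{2/(k+1)})$ |
| $k\ge d+1$ | converge | $t^{-(d+1)/(d-1)}$ | zero after finite time |

Each neuron up to the $d$-th raises the loss exponent. The next one replaces the exponent by its reciprocal, and further neurons do not change it.

### 1.1 Prior Works and Our Contributions

The closest work is [9], which builds on the analysis of linearly separable data in [2]. In regression, Xu and Du [14] proved that over-parameterization changes the rate of learning a single neuron from exponential to $\Theta(t^{-3})$.

For softmax classifiers, a loss law $t^{-1/3}$ was derived by Liu, Liu, Pehlevan and Gore [8] under an alignment ansatz, and by Kühn, Thelge and Rosenow [6] in a thermodynamic limit. In [6] the loss concentrates near a set of codimension one. Here it concentrates near a subspace whose codimension is chosen by the dynamics, and the difficulty is to determine that codimension.

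Divergent gradient flows are studied qualitatively in [4, 5]. For neural collapse under gradient flow, see [11]. The simplex found here is a different object, since it is formed by the neurons of one class.

Three known ideas enter the proofs. We compare the loss with powers of the radius, as Kurdyka, Mostowski and Parusiński [7] do near a critical point. We use an invariant cone, as in the stable manifold theory behind avoidance of finite saddles [10]. We also use the $L^2$ proof of the Brascamp–Lieb inequality [1, 3].

Our contributions are:

- For every positive Lipschitz density and every initialization with nonzero neurons, we classify the possible rates. No bound on the weights is assumed.
- For radial log-concave profiles, we identify the rate that occurs almost surely at every width $k\ge2$. For $k\le d$ we also find the limiting shape and the leading constant.
- For these densities, we prove that the weights are almost surely bounded exactly when $k\ge d+1$. Thus the flow converges to a zero-loss network whenever one exists.

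**Organization.** Section 2 describes the model and Section 3 states the theorems. Section 4 collects the tools. Section 5 treats general densities and Section 6 treats radial ones.

**Notations.** We write $\sigma(a)=\max(a,0)$ and $\tilde w=w/|w|$. The symbol $|\cdot|$ denotes the Euclidean norm, the Frobenius norm or volume. Positive constants $c,C$, and those implicit in $\asymp$, may depend on the model and the orbit but not on time. We write $a\sim b$ if $a/b\to1$. "Late" means at all sufficiently large times.

## 2. Problem Setup

The input space is an orthogonal sum $V_1\oplus\dots\oplus V_n$ with $n\ge2$, and class $i$ is distributed in $V_i$. We use the bias-free network of [9],
$$f_i(x)=\sum_jv_{ij}\,\sigma(\langle w_j,x\rangle).$$
The output weights are fixed. Each neuron belongs to one class, with $v_{ij}=\frac12$ for that class and $v_{ij}=-\frac12$ for the others. The population loss of class $i$ is $l_i=\mathbb E\sum_{\alpha\ne i}\sigma(1-f_i+f_\alpha)$. The hidden weights follow the gradient flow of $\frac1n\sum_il_i$.

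Since $l_i$ depends only on the projections of the weights onto $V_i$, the flow splits into $n$ independent flows [9, Lemma 4.1]. We therefore fix one class and identify its subspace with $\mathbb R^d$.

**Assumption 1.** We have $d\ge2$. The density $p$ of the class is positive and Lipschitz on $\Omega=\{m\le|x|\le M\}$, where $0<m<M$, and vanishes elsewhere.

**Assumption 2.** We have $p(x)=p_0(|x|)$, where $p_0$ is log-concave on $[m,M]$ and zero elsewhere.

Assumption 1 is in force throughout. Uniform and isotropic Gaussian densities restricted to $\Omega$ satisfy both assumptions.

Let $W=[w_1,\dots,w_k]\in\mathbb R^{d\times k}$ hold the projected neurons of the class. The projections of all other neurons are called *rivals* and form a matrix $U$. Put
$$\Theta=(W,U),\quad R=|W|,\quad h_j=\langle w_j,x\rangle,\quad s_j=\mathbf 1_{h_j>0},\quad g=\sum_{j=1}^k\sigma(h_j).$$
Let $g_\alpha$ be the corresponding sum over the rivals from class $\alpha$, and let $\chi_\alpha=\mathbf 1_{g-g_\alpha<1}$. Let $\chi$ and $\ell$ be the averages of $\chi_\alpha$ and of $\sigma(1-g+g_\alpha)$ over the $n-1$ other classes. Set $L=\mathbb E\ell$.

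After time is rescaled by the factor $(n-1)/n$, the flow is $\dot\Theta=-\nabla L$, that is,
$$\dot w_j=\mathbb E[\chi s_jx],\qquad \dot u=-\tfrac1{n-1}\mathbb E[\chi_\alpha\mathbf 1_{\langle u,x\rangle>0}\,x]\quad\text{for a rival $u$ of class $\alpha$.}\tag{1}$$
We always assume $w_j(0)\ne0$ for all $j$. The classification error, with ties counted as errors, is $\mathcal E=\mathbb P(g\le\max_\alpha g_\alpha)$.

GC is equivalent to $g(x)>0$ for all $x\ne0$. It requires $k\ge d+1$ and is necessary for $L=0$.

## 3. Main Results

The first theorem lists the possible behaviors.

**Theorem 3.1.** *Under Assumption 1, every orbit of (1) satisfies exactly one of the following.*

1. *(Bounded.) $\Theta(t)$ converges to a point with $L=0$, and $k\ge d+1$. At late times GC holds and $\mathcal E=0$. If $L(0)>0$, then $L\asymp t^{-(d+1)/(d-1)}$.*
2. *(Type $r$.) For an integer $1\le r\le\min(k,d)-1$ and some $\Gamma>0$,*
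$$R\sim\big(r(r+2)\Gamma t\big)^{1/(r+2)},\qquad L\sim\Gamma R^{-r}.\tag{2}$$
3. *(Type 0.) $R\to\infty$ and $L$ has a positive limit.*

*Proof.* By Lemma 4.1, $R$ is nondecreasing, $U$ is bounded and $L$ is nonincreasing. If $R$ is bounded, apply Proposition 5.1. If $R\to\infty$ and $L\to0$, apply Proposition 5.3. ∎

Our main theorem says which behavior occurs.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold. For Lebesgue-almost every $\Theta(0)$, the following is true.*

*(a) If $k\ge d+1$, the orbit is bounded, so Theorem 3.1(1) holds.*

*(b) If $2\le k\le d$, all rivals vanish in finite time, and*
$$R\sim\big((k^2-1)\Gamma_kt\big)^{\frac1{k+1}},\qquad L\sim\Gamma_k\big((k^2-1)\Gamma_kt\big)^{-\frac{k-1}{k+1}},\qquad \frac{W^\top W}{R^2}\to\frac{I-\frac1k\mathbf 1\mathbf 1^\top}{k-1},$$
*where*
$$\Gamma_k=\frac{\sqrt k\,(k-1)^{(k-1)/2}}{k!}\binom{2k-2}{k-1}\int_{\mathbb R^{d-k+1}}p_0(|z|)\,dz .$$
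*If $k=2$, then $\mathcal E\asymp t^{-1/3}$. If $k\ge3$, then $\log\mathcal E\sim-c\,t^{2/(k+1)}$, where $c>0$ depends only on $k$ and $p$.*

*Proof.* Consider the flow with $U=0$. Let $\mathcal N$ consist of the matrices that have rank below $\min(k,d)$ or whose orbit has type $r$ with $1\le r\le k-2$. This set is null by Proposition 6.4. It is forward invariant, because (9) preserves rank. By Lemma 4.1, almost no orbit of (1) reaches $\mathcal N\times\{0\}$.

On an unbounded orbit the rivals vanish in finite time, and an orbit of type 0 then has rank one (Propositions 6.1 and 6.3). So, outside a null set, every unbounded orbit has type $k-1$ and has full rank once the rivals vanish.

If $k\ge d+1$, this type does not exist, which proves (a). If $k\le d$, no orbit is bounded, and Proposition 6.5 gives (b). ∎

**Remark 1.** For $k=d+1$, an isotropic random initialization satisfies GC with probability only $2^{-d}$ [9, Remark 3]. Theorem 3.2 shows that the flow reaches GC with probability one, at any initialization scale.

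**Remark 2.** The theorems apply to all classes at once. In particular, suppose every class $i$ satisfies both assumptions and has at least $\dim V_i+1$ neurons. Then the whole network almost surely converges to a global minimum.

## 4. Preliminaries

We use two classical theorems.

- *Prékopa [12].* Marginals of log-concave functions are log-concave.
- *Brunn–Minkowski [13, Theorem 7.1.1].* If convex bodies $K_0,K_1$ have the same positive volume, then $|\frac12(K_0+K_1)|\ge|K_0|$, with equality only for translates.

### 4.1 The Flow

**Lemma 4.1.** *Equation (1) has a unique solution for all $t\ge0$. Each $|w_j|$ is nondecreasing and each $|u|$ is nonincreasing. Except at finitely many times, $\dot L=-|\nabla L|^2$.*

*If $\mathcal N\subset\mathbb R^{d\times k}$ is null and forward invariant for the flow with $U=0$, then the initial points whose orbits reach $\mathcal N\times\{0\}$ form a null set.*

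*Proof.* Integration along rays and homogeneity give $\mathbb P(|g-g_\alpha-1|\le\varepsilon)\le C\varepsilon$. Replacing a neuron $w$ by $w'$ changes its activation with probability at most $C|w-w'|/|w|$. Hence the velocity of a nonzero neuron is locally Lipschitz in $\Theta$. All velocities are bounded, and
$$\tfrac d{dt}|w_j|=\mathbb E[\chi\,\sigma(\langle\tilde w_j,x\rangle)],\qquad \tfrac d{dt}|u|=-\tfrac1{n-1}\mathbb E[\chi_\alpha\,\sigma(\langle\tilde u,x\rangle)].\tag{3}$$
A rival that reaches zero therefore stays there, and the flow continues with fewer neurons. This proves the first part.

For all $u,u'$ we have $(\mathbf 1_{\langle u,x\rangle>0}-\mathbf 1_{\langle u',x\rangle>0})\langle u-u',x\rangle\ge0$. So two nearby orbits satisfy $\frac d{dt}|\Theta-\Theta'|^2\le C|\Theta-\Theta'|^2$. Dependence on initial data is thus locally Lipschitz, even when rivals vanish.

We now induct on the number of nonzero rivals. Take an orbit that reaches $\mathcal N\times\{0\}$. Let $U'$ be the rivals that vanish first, at time $t_1$, and let $Y$ denote the other nonzero neurons. Just after $t_1$, the point $Y$ lies in the null set $\mathcal N'$ supplied by induction.

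Choose rational times $t'<t_1<t''$ close together, and a small rational ball containing $\Theta(t')$. On this ball, with $U'(t')$ fixed, the map $Y(t')\mapsto Y(t'')$ is the identity plus a $\frac12$-Lipschitz map. By Fubini's theorem, the points of the ball with $Y(t'')\in\mathcal N'$ form a null set. Up to time $t'$ the flow is locally bi-Lipschitz. There are only countably many choices of $U'$, times and ball, so the claim follows. ∎

The following convex set will carry most of the geometry:
$$K=\{x:\ |x|\le M,\ g(x)<1\}.$$
Since the rivals are bounded, there is a constant $\beta\ge1$ such that
$$\mathbf 1_K\le\chi_\alpha\le\mathbf 1_{\beta K}\quad\text{and}\quad \ell\le\beta\chi\qquad\text{on }\{|x|\le M\}.\tag{4}$$

### 4.2 Landscape

When $L>0$, define
$$F=\log L,\qquad \rho=\log R,\qquad \kappa=\mathbb E[\chi g]/L=R\dot R/L .$$

**Lemma 4.2.** *If $L>0$, then $\kappa>0$. If moreover $R^dL$ is sufficiently small, then $\kappa\ge c\,(R^dL)^{-1/(d+1)}$.*

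*Proof.* If $g>0$ throughout $\Omega$, the first claim is clear. Otherwise, since $\Omega$ is connected and $g\not\equiv0$, we have $0<g<1$ on an open subset of $\Omega$, and $\chi=1$ there.

Let $\varepsilon=\max_\alpha\max_\Omega(1-g+g_\alpha)$. These functions are $CR$-Lipschitz, so $L\ge c\varepsilon(\varepsilon/R)^d$. Also $L\le\varepsilon\,\mathbb E\chi$, and $g\ge1-\varepsilon$ on $\Omega$. Thus $\kappa\ge(1-\varepsilon)/\varepsilon$, with $\varepsilon\le C(R^dL)^{1/(d+1)}$. ∎

We may therefore use $\rho$ as a clock. The Cauchy–Schwarz inequality gives $\kappa\le R|\nabla F|$, so
$$\mu:=-\frac{dF}{d\rho}=\frac{R^2|\nabla F|^2}{\kappa}\ \ge\ R|\nabla F|\ \ge\ \kappa .\tag{5}$$

We also need second derivatives. Let $W$ have nonzero columns, and let $\varphi$ be a bounded function whose support meets $\{g\le2\}$ in a bounded set. Define the symmetric $k\times k$ matrix
$$\mathsf H_{ij}[\varphi]=\int\varphi\,s_is_j\,\delta(g-1)\,dx-\mathbf 1_{i=j}\int\varphi\,\mathbf 1_{g<1}\,\delta(h_j)\,dx .\tag{6}$$
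Here $\delta(g-1)\,dx$ is surface measure on $\{g=1\}$ divided by $|\nabla g|$, and likewise for $h_j$. By homogeneity,
$$\int\varphi\,\delta(g-1)\,dx=d\int_{0<g<1}\varphi\big(x/g(x)\big)\,dx .\tag{7}$$
This formula lets us take limits in (6) by dominated convergence.

The first derivatives of the loss are integrals over the polyhedra $\{g<1,\ h_j>0\}$, and (6) records the motion of their faces. The surface $\{g=1\}$ meets each hyperplane $\{h_i=0\}$ in a set of zero area, and every face meets $\partial\Omega$ in a set of zero area. Hence, for $U=0$, the loss is $C^2$ where all columns are nonzero, and
$$\nabla^2L[\xi,\xi]=\sum_{i,j}\mathsf H_{ij}\big[p\,\langle\xi_i,x\rangle\langle\xi_j,x\rangle\big].$$
In the same way, for continuous $\varphi$, the matrix $\mathsf H[\varphi]$ is the Hessian at $\theta=0$ of $\theta\mapsto\int\sigma\big(1-\sum_j\sigma(h_j+\theta_j)\big)\varphi\,dx$.

For Lipschitz $\varphi$, the divergence theorem gives
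$$\int\mathbf 1_{g<1}\,s_j\,\nabla\varphi\,dx=\sum_iw_i\,\mathsf H_{ij}[\varphi].\tag{8}$$

Under Assumption 2, set $q(x)=\int_{|x|}^\infty a\,p_0(a)\,da$, for $x$ in any Euclidean space. Then $\nabla q=-x\,p_0(|x|)$, and $q>0$ on $\{|x|<M\}$. The tail integral of $a\,p_0(a)$ is nonincreasing, and it is log-concave by Prékopa's theorem. So $q$ is log-concave. By (8), the flow with $U=0$ is
$$\dot W=-W\,\mathsf H[q].\tag{9}$$

Finally, if $\varphi\ge0$, then $H=\mathsf H[\varphi]$ has nonnegative off-diagonal entries. For $h\in\mathbb R^k$ and $\bar h=(|h_j|)_j$, it follows that
$$\langle H\bar h,\bar h\rangle-\langle Hh,h\rangle=\sum_{i\ne j}H_{ij}\big(|h_ih_j|-h_ih_j\big)\ge0 .\tag{10}$$

### 4.3 Landscape at Infinity

In this subsection $A=[a_1,\dots,a_k]\in\mathbb R^{r\times k}$ has nonzero columns that satisfy GC in $\mathbb R^r$. We form $h_j$, $s_j$, $g$ and $\mathsf H$ from $A$, and define
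$$G(A)=\int_{\mathbb R^r}\sigma(1-g)\,dy,\qquad H_A=\mathsf H[1].$$
Both are continuous in $A$ and invariant under orthogonal maps of $\mathbb R^r$.

**Lemma 4.3.** *The matrix $H_A$ has exactly $k-r-1$ negative eigenvalues.*

*Proof.* By (8), $H_A$ vanishes on the range of $A^\top$. By GC, a nonzero vector $h$ in this range has entries of both signs, so $\bar h$ lies outside the range. By (10), $H_A$ is nonnegative on a subspace of dimension $r+1$. It remains to find a negative subspace of dimension $k-r-1$.

Put $d\pi=e^{-g}dy$, $d\pi_j=e^{-g}\delta(h_j)\,dy$ and $\mathcal L=\Delta-\langle\nabla g,\nabla\rangle$. For $\theta\in\mathbb R^k$, let $\psi=\sum_j\theta_js_j$. Integration over the level sets of $g$ gives
$$(r-1)!\,\langle H_A\theta,\theta\rangle=\int\psi^2d\pi-\sum_j\theta_j^2\int d\pi_j .$$
As measures, $\nabla^2g=\sum_ja_ja_j^\top\delta(h_j)$ and $\nabla\psi=\sum_j\theta_ja_j\delta(h_j)$. For $\varphi\in C_c^\infty$, integration by parts therefore gives
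$$\int(\mathcal L\varphi)^2d\pi=\int|\nabla^2\varphi|^2d\pi+\sum_j\int\langle a_j,\nabla\varphi\rangle^2d\pi_j,\qquad \int\psi\,\mathcal L\varphi\,d\pi=-\sum_j\theta_j\int\langle a_j,\nabla\varphi\rangle\,d\pi_j .$$
Combining the three identities,
$$\int(\mathcal L\varphi-\psi)^2d\pi-(r-1)!\,\langle H_A\theta,\theta\rangle=\int|\nabla^2\varphi|^2d\pi+\sum_j\int\big(\theta_j+\langle a_j,\nabla\varphi\rangle\big)^2d\pi_j .\tag{11}$$

The functions $\mathcal L\varphi$ are dense among the mean-zero functions in $L^2(\pi)$. To see this, let $\zeta$ be orthogonal to all of them. Then $\Delta(\zeta e^{-g})=-\operatorname{div}(\zeta e^{-g}\nabla g)$, so $\zeta\in H^1_{\rm loc}$. Testing with $\eta^2\zeta$ for a cutoff $\eta$ gives $\int|\nabla(\eta\zeta)|^2d\pi=\int\zeta^2|\nabla\eta|^2d\pi$. Letting the cutoff spread out shows that $\zeta$ is constant.

Now suppose that $A\theta=0$, $\int\psi\,d\pi=0$ and $\langle H_A\theta,\theta\rangle\ge0$. Choose $\varphi_l$ with $\mathcal L\varphi_l\to\psi$. Then the right side of (11) tends to zero. By the Poincaré and trace inequalities on the unit ball, there are vectors $v_l$ with $\theta_j+\langle a_j,v_l\rangle\to0$ for all $j$. So $\theta$ lies in the range of $A^\top$, and hence $\theta=0$. Thus $H_A$ is negative definite on a subspace of codimension at most $r+1$. ∎

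**Lemma 4.4.** *Let $k=r+1$, $|A|=1$ and $\nabla G(A)=-rG(A)A$. Then*
$$A^\top A=\frac{I-\frac1k\mathbf 1\mathbf 1^\top}{r},\qquad G(A)=\frac{\sqrt k\;r^{r/2}}{k!}\binom{2k-2}{k-1}.$$

*Proof.* Differentiating $G(TA)=G(A)/\det T$ at $T=I$ gives $\nabla G(A)A^\top=-G(A)I$. Hence $AA^\top=I/r$. Up to orthogonal maps, a matrix with this property is determined by a vector $\nu$ spanning its kernel. GC means that $\nu$ can be taken with positive entries. On this family of matrices,
$$G=\frac1{k!}\int e^{-g}dy=\frac{r^{r/2}|\nu|}{k!}\int_{\mathbb R^k}e^{-\sum_j\sigma(h_j)}\,\delta(\langle\nu,h\rangle)\,dh=\frac{r^{r/2}|\nu|}{k!}\sum_S\frac{\mathsf c_{k-|S|-1}\big((\nu_j)_{j\in S}\big)}{\prod_{j\notin S}\nu_j}.$$
Here $S=\{j:h_j>0\}$ runs over the nonempty proper subsets, and $\mathsf c_b$ is the sum of all monomials of degree $b$. The last equality follows by integrating the negative coordinates first.

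This expression is symmetric and invariant under scaling of $\nu$. As a function of $(\log\nu_j)_j$, its logarithm is strictly convex on $\{\sum_j\log\nu_j=0\}$. Indeed, the logarithm of the sum is convex, and $\log|\nu|$ is strictly convex there. So the only critical point is $\nu=\mathbf 1$.

Our matrix $A$ is critical on the unit sphere, which contains the family. Hence it has $\nu=\mathbf 1$, and the sum equals $\sum_{b=1}^{k-1}\binom kb\binom{k-2}{b-1}=\binom{2k-2}{k-1}$. ∎

## 5. Convergence Analysis for General Densities

**Proposition 5.1.** *If $R$ is bounded, then Theorem 3.1(1) holds.*

*Proof.* The continuous function $\mathbb E[\chi g]=R\dot R$ tends to zero along a sequence of times. By Lemma 4.2, a limit point of this sequence has zero loss. Thus $L\to0$.

Lemma 4.2 and (5) now give $|\nabla L|\ge cL^{d/(d+1)}$ at late times. While $L>0$, this implies
$$\tfrac d{dt}L^{-(d-1)/(d+1)}\ge c,\qquad -\tfrac d{dt}L^{1/(d+1)}\ge c|\dot\Theta|.$$
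Hence $L\le Ct^{-(d+1)/(d-1)}$, the orbit has a limit $\Theta_\infty$, and
$$\varepsilon(t):=|\Theta(t)-\Theta_\infty|\le CL^{1/(d+1)}.$$
At $\Theta_\infty$, each function $f=g-g_\alpha$ satisfies $f(x)\ge|x|/m$. This gives GC and $\mathcal E=0$ at late times.

For the lower bound, suppose that $f(x_0)=1$ with $x_0\in\Omega$. Then $|x_0|=m$. For small $v$ we have $f(x_0+v)=1+\Lambda(v)$, with $\Lambda$ continuous and positively homogeneous. If $v\ne0$ and $\langle v,x_0\rangle\ge0$, then $|x_0+v|>m$, so $\Lambda(v)>0$. By compactness, $\Lambda(v)\ge c|v|$ on a slightly larger cone. That cone contains all small $v$ with $x_0+v\in\Omega$.

So there are finitely many such points $x_0$, and $f-1$ grows linearly away from them in $\Omega$. The set $\Omega\cap\{\chi>0\}$ therefore lies within distance $C\varepsilon$ of a fixed finite set, and
$$|\dot\varepsilon|\le C\,\mathbb E\chi\le C\varepsilon^d.$$
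If $L(0)>0$, then $\varepsilon(0)>0$, so $\varepsilon\ge c(1+t)^{-1/(d-1)}$. The bound $L\ge c\varepsilon^{d+1}$ finishes the proof. ∎

For the rest of this section, assume that $R\to\infty$ and $L\to0$. Call a time *slow* if $\mu\le d+1$.

Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $WW^\top$, with eigenvalues $\lambda_1^2\ge\dots\ge\lambda_d^2$ and $\lambda_i\ge0$. Given $r$, we write in this basis
$$W=\begin{pmatrix}RA\\ B\end{pmatrix},\qquad A\in\mathbb R^{r\times k},\quad B\in\mathbb R^{(d-r)\times k},\quad AB^\top=0 .\tag{12}$$

**Lemma 5.2.** *At all late times, $R|\nabla F|\ge c$. At each late slow time there is an integer $1\le r\le\min(k,d)-1$ such that*
$$L\asymp R^{-r},\qquad|\kappa-r|\le C/R,\qquad|B|\le C,\qquad\sum_j\sigma(\langle a_j,y\rangle)\ge c|y|\quad(y\in\mathbb R^r).$$

*Proof.* By (5), it suffices for both claims to consider times with $R|\nabla F|\le d+1$.

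*Step 1: $L\asymp|K|$.* The upper bound follows from (4). For the lower bound, note that
$$\tfrac1{n-1}\sum_\alpha\mathbb E[\chi_\alpha g_\alpha]=-\langle U,\dot U\rangle\le CL/R.\tag{13}$$
Therefore $\mathbb E[\chi(1-g)]\ge L/2\ge\mathbb E[\chi g]/(2d+2)$. So some $x_0\in\Omega$ has $g(x_0)\le\frac{2d+2}{2d+3}$.

For a small fixed $\eta>0$, the point $x_1=(m+\eta M)\tilde x_0$ has $g(x_1)\le1-2\eta$. The set $x_1+\eta K$ lies in $\Omega$, and $g\le1-\eta$ on it by sublinearity. Hence $L\ge c|K|$.

*Step 2: stretching one direction.* For a unit vector $e$, integration by parts gives
$$-\langle\nabla L,ee^\top\Theta\rangle=-\int p\,\langle e,x\rangle\,\partial_e\ell\,dx=L+\int\ell\,\langle e,x\rangle\,\partial_ep .$$
The measure $|\partial_ep|$ is bounded by a multiple of volume plus area on $\partial\Omega$. Since $\beta K$ is star-shaped about the origin, the area of $\beta K\cap\partial\Omega$ is at most $C|K|$. By (4) and Step 1,
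$$\big|\langle\nabla F,ee^\top\Theta\rangle+1\big|\le C\sup_{x\in K}|\langle e,x\rangle| .\tag{14}$$
The convex set $K$ contains $0$ and its volume tends to zero. So the right side is $o(1)$ for some choice of $e$. This proves $R|\nabla F|\ge c$.

*Step 3: the preactivations are bounded on $K$.* From now on the time is slow, so $\kappa=R^2|\nabla F|^2/\mu\ge c$. By (4), the set $S=\{x\in\Omega:\chi g>0\}\subset\beta K$ has volume at least $c|K|$.

Let $N=\sum_js_j$ and $|h|_1=\sum_j|h_j|$. Since $-\sum_jh_j=|h|_1-2g$,
$$\mathbb E\big[\chi N(|h|_1-2g)\big]=-\sum_{i,j}\langle\dot w_j,w_i\rangle\le CR|\nabla L|\le CL .$$
Also $\mathbb E[\chi Ng]\le k\kappa L\le CL$. Thus $\int_S|h|_1\,dx\le C|K|$.

Every hyperplane section of a convex body has area at most $d$ times its volume divided by its width in the normal direction. So the part of $\beta K$ where $|h_j|\le\varepsilon\sup_{\beta K}|h_j|$ has volume at most $2d\varepsilon|\beta K|$. For a small fixed $\varepsilon$, this is less than $|S|/2$. It follows that $\sup_K|h_j|\le C$ for all $j$.

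*Step 4: the singular values separate.* We now have
$$\{|x|\le M,\ |W^\top x|<k^{-1/2}\}\subset K\subset\{|x|\le M,\ |W^\top x|\le C\}.$$
Hence $|K|\asymp\prod_i(1+\lambda_i)^{-1}$, and $|\langle e_i,x\rangle|\le C/\lambda_i$ on $K$. By (14),
$$1-C/\lambda_i\le C(\lambda_i+1)/R.$$
So each $\lambda_i$ is either at most $C$ or at least $cR$. Let $r\ge1$ be the number of large ones. Then $L\asymp R^{-r}$ and $|B|\le C$. Since $K$ meets $\Omega$, we have $r\le d-1$.

Let $y\in\mathbb R^r$ have norm equal to a large constant. Then $(y/R,0)$ lies in $\{|x|\le M\}$ but not in $K$, so $\sum_j\sigma(\langle a_j,y\rangle)\ge1$. This gives the last inequality of the lemma, and with it $r\le k-1$.

Finally, $(W,0)-\sum_{i\le r}e_ie_i^\top\Theta$ is bounded. Summing (14) over $i\le r$ therefore gives $\kappa=r+O(1/R)$. ∎

**Proposition 5.3.** *There are an integer $1\le r\le\min(k,d)-1$ and $\Gamma>0$ for which (2) holds. Lemma 5.2 holds with this $r$ at all late slow times, and*
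$$\int^\infty|\mu-r|\,d\rho<\infty .\tag{15}$$
*In particular, the times that are not slow have finite $\rho$-measure.*

*Proof.* There are arbitrarily late slow times. Otherwise $Y=R^dL$ would satisfy $d\log Y/d\rho=d-\mu\le-1$ and tend to zero. Lemma 4.2 and (5) would then give $dY^{1/(d+1)}/d\rho\le-c$, which is impossible as $\rho\to\infty$.

Let $r$ be the largest integer that Lemma 5.2 produces at arbitrarily late slow times. Put $\phi=F+r\rho$, so that $d\phi/d\rho=r-\mu$. There is a constant $C_0$ such that each late slow time is of one of two kinds:

- its integer is $r$, and $|\phi|\le C_0$;
- its integer is smaller, and $\phi\ge\rho-C_0>C_0+1$.

So late times with $C_0<\phi<C_0+1$ are not slow, and $\phi$ decreases at them. Consequently $\phi\le C_0$ from some time on, and the second kind no longer occurs.

At late slow times, $r-\mu\le r-\kappa\le Ce^{-\rho}$. At the other times, $r-\mu\le-c\mu$. Since $\phi\ge-C_0$ at arbitrarily late times, (15) follows. Thus $\phi$ converges, that is, $R^rL\to\Gamma>0$.

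At times that are not slow, $1/\kappa=\mu/(R|\nabla F|)^2\le C\mu$. Together with (15) and Lemma 5.2, this gives $\int^\infty|1/\kappa-1/r|\,d\rho<\infty$. Integrating $dt/d\rho=R^2/(\kappa L)$ now gives $t\sim R^{r+2}/(r(r+2)\Gamma)$. ∎

## 6. Convergence Analysis for Radial Densities

Assumption 2 holds in this section. We will use the following criterion twice. Suppose that $R\to\infty$ and that, outside a set of times of finite $\rho$-measure,
$$\mathbb E[\mathbf 1_K\,\sigma(\langle e,x\rangle)]\ge c\dot R\qquad\text{for all unit vectors }e.\tag{16}$$
The exceptional times contribute only $o(R)$ to the growth of $R$. So, by (3) and (4), all rivals vanish in finite time, and $|w_j|\ge cR$ at late times.

**Proposition 6.1.** *On an orbit of type 0 the rivals vanish in finite time, and from then on $W$ has rank one.*

*Proof.* Here $\int^\infty\mu\,d\rho<\infty$. Fix a small $\varepsilon>0$. By (5), $|\nabla L|\le\varepsilon/R$ outside a set of finite $\rho$-measure. We consider late times with this property. The constants in the angle estimate below do not depend on $\varepsilon$.

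By (3), $\mathbb E[\chi s_j]\to0$, while $\mathbb E\chi\ge L/\beta\ge c$. So the cone $D=\{g=0\}$ has probability at least $c$. In particular, all angles between the $w_j$ are at most $\pi-c$. By the relative isoperimetric inequality in a ball and homogeneity, some facet $D\cap\{h_i=0\}$ has area at least $c$ inside a fixed shell interior to $\Omega$.

Suppose $w_j$ makes an angle $\vartheta>0$ with $w_i$. Write $\tilde w_j=\cos\vartheta\,\tilde w_i-\sin\vartheta\,v$, with $v$ a unit vector orthogonal to $w_i$. On the facet $\langle v,x\rangle\ge0$, and $\langle v,x\rangle\ge c$ on a part of area at least $c$.

Move this part in the direction $\tilde w_i$ by distances up to $c\min(\vartheta,1/R)$. It sweeps out a subset of $K\cap\Omega$ on which $s_i=1$, $s_j=0$ and $\langle e,x\rangle\ge c$, where
$$e=\frac{\tilde w_i-\tilde w_j}{|\tilde w_i-\tilde w_j|}=\sin\tfrac\vartheta2\,\tilde w_i+\cos\tfrac\vartheta2\,v .$$
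Since $(s_i-s_j)\langle e,x\rangle\ge0$ everywhere,
$$2\varepsilon/R\ge\langle\dot w_i-\dot w_j,e\rangle\ge c\min(\vartheta,1/R).$$
For small $\varepsilon$, this forces $\vartheta\le C\varepsilon/R$ for every $j$.

It follows that $K$ contains $\Omega\cap\{|\langle\tilde w_i,x\rangle|\le c/R\}$. This set is symmetric and has volume at least $c/R$, so the left side of (16) is at least $c/R^2$. Also, on $\Omega$ the function $\chi g$ vanishes unless $|\langle\tilde w_i,x\rangle|\le C/R$. Hence $\dot R\le C/R^2$. So (16) holds and the rivals vanish.

After that, (9) shows that $h=W^\top x$ solves $\dot h=-\mathsf H[q]h$ for each fixed $x$. The off-diagonal entries of $\mathsf H[q]$ are nonnegative, so this equation preserves $\{h\le0\}$ backward in time. Thus $D(t)$ can only shrink.

The angle estimate gives $\mathbb P(D)\to\frac12$ along a sequence of times. Hence $D$ is a half-space at all times after the rivals vanish, and $W$ has rank one. ∎

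We turn to orbits of type $r\ge1$. A *profile* is a pair $(A,B)$, with sizes as in (12), such that $|A|=1$, $AB^\top=0$, and the columns of $A$ satisfy GC in $\mathbb R^r$. For a profile, we form $g$ and $s_j$ from
$$h_j(y,z)=\langle a_j,y\rangle+\langle b_j,z\rangle,\qquad (y,z)\in\mathbb R^r\times\mathbb R^{d-r}.$$
We abbreviate $p_0(|z|)$ to $p_0$ and put $\omega=\int_{\mathbb R^{d-r}}p_0\,dz$.

A sequence $W_l$ *converges to the profile* if $R_l=|W_l|\to\infty$ and, in suitable orthonormal bases, $W_l=\binom{R_lA_l}{B_l}$ with $(A_l,B_l)\to(A,B)$. Substitute $x=(y/R_l,z)$, and let superscripts $y,z$ denote the two blocks of a vector. If $U=0$, dominated convergence gives
$$R^rL\to\Psi:=\iint\sigma(1-g)\,p_0,\qquad R^{r+1}\dot w_j^{\,y}\to\iint\mathbf 1_{g<1}s_j\,y\,p_0,\qquad R^r\dot w_j^{\,z}\to\iint\mathbf 1_{g<1}s_j\,z\,p_0 .\tag{17}$$
The last two limits hold for each $j$ with $(a_j,b_j)\ne0$.

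These limits also hold along slow times when rivals are present. Indeed, (13) gives $\mathbb E|\ell-\sigma(1-g)|=o(L)$ and, for every $0<\varepsilon<1$,
$$\mathbb E|\chi-\mathbf 1_K|\le\mathbb P(1\le g\le1+\varepsilon)+\frac{CL}{\varepsilon R}\le C\varepsilon L+\frac{CL}{\varepsilon R}.$$

Call a profile *stationary* if $\Psi>0$ and the last integral in (17) vanishes for every $j$.

**Lemma 6.2.** *Let $(A,B)$ be stationary.*

*(i) If $r\ge2$, then $B=0$.*

*(ii) If $r=1$, there are vectors $v_\pm$ such that $h_j=a_j(y-\langle v_\pm,z\rangle)$ when $\pm a_j>0$, and $h_j=0$ when $a_j=0$. For $|z|<M$, we have $g<1$ on the closed interval between $\langle v_+,z\rangle$ and $\langle v_-,z\rangle$.*

*In both cases $|B|\le2/M$, and there is a linear map $T$ with $g(Tz,z)<1$ for $|z|<M$. Moreover $\Psi=\omega G(A)$, and for $a_j\ne0$ the middle integral in (17) equals $-\omega\nabla_{a_j}G(A)$.*

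*Proof.* Discard the zero columns. By Prékopa's theorem, the functions
$$\gamma(z)=\int\sigma(1-g(y,z))\,dy,\qquad Q(\theta)=\iint\sigma\Big(1-\sum_j\sigma(h_j+\theta_j)\Big)q(z)\,dy\,dz$$
are log-concave. Let $H=\nabla^2Q(0)=\mathsf H[q(z)]$. By (8) and stationarity, every vector $h(y,z)$ lies in $\ker H$. Differentiating $Q(B^\top v)=\int\gamma(z)q(z-v)\,dz$ at $v=0$ gives
$$B\nabla Q(0)=\int\gamma\,z\,p_0\,dz=:z_0 .$$

*Case 1: $z_0\ne0$.* By log-concavity, $H$ is nonpositive on $\nabla Q(0)^\perp$. The vector $B^\top z_0$ lies in $\ker H$ and outside this hyperplane. So $H$ is nonpositive on all of $\mathbb R^k$.

Apply (10) to the vectors $h(y,z)$. It shows that $H_{ij}=0$ unless columns $i$ and $j$ are positively proportional. For every other pair, (6) and homogeneity then give
$$g<1\quad\text{on }\{h_i>0,\ h_j>0,\ |z|<M\}.$$
By GC, $y$ is bounded on this set. This rules out a column with $a_j=0\ne b_j$. It also rules out two linearly independent vectors $a_i,a_j$, so $r=1$. Finally, it forces columns whose $a_j$ have the same sign to be positively proportional.

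Strictly between $\langle v_+,z\rangle$ and $\langle v_-,z\rangle$, either all neurons are active or none is. So $g<1$ there when $|z|<M$. Continuity and homogeneity extend this to the endpoints. This proves (ii) in Case 1.

*Case 2: $z_0=0$.* Let $\psi=-\log\gamma$, and let $v$ be a subgradient of $\psi$ at $0$. Stationarity gives $\int\langle z,\nabla\gamma\rangle p_0\,dz=0$. Hence
$$\int_{\gamma>0}\gamma\,\langle z,\nabla\psi(z)-v\rangle\,p_0\,dz=0 .$$
By convexity, $\langle z,\nabla\psi(z)-v\rangle\ge\psi(z)-\psi(0)-\langle v,z\rangle\ge0$. So on each component of the shell $\{m\le|z|\le M\}$, the continuous function $\gamma$ is identically $0$ or identically $\gamma(0)e^{-\langle v,z\rangle}$.

Since $\Psi>0$ and $z_0=0$, the second form holds on every component. Then $\langle v,z_0\rangle=0$ forces $v=0$. By convexity of $\psi$, the function $\gamma$ is constant on $\{|z|\le M\}$.

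The convex bodies $\mathcal C_z=\{(y,a):0\le a\le1-g(y,z)\}$ have volume $\gamma(z)$, and $\mathcal C_0\supset\frac12(\mathcal C_z+\mathcal C_{-z})$. By the equality case of Brunn–Minkowski, these three bodies are translates when $|z|\le M$. So all three have height $1$.

Hence there are $y,y'$ with $h(y,z)\le0$ and $h(y',-z)\le0$. Adding these and using GC gives $y'=-y$, and then $h(y,z)=0$. Thus $B^\top z$ lies in the range of $A^\top$. Since $AB^\top=0$, we get $B=0$. This proves (i), and also (ii) with $v_\pm=0$.

The remaining claims are immediate if $B=0$. In case (ii), let $a_\pm=\sum_{\pm a_j>0}|a_j|$, so that $a_++a_-\ge1$. Evaluating $g$ at the endpoints gives $|v_+-v_-|\le1/(M\max a_\pm)\le2/M$. The relation $AB^\top=0$ places $0$ on the segment $[v_-,v_+]$. So $|B|\le2/M$.

Take $Tz=\langle v_+,z\rangle$. For $|z|<M$ and $\pm a_j>0$,
$$\{y:g<1,\ h_j>0\}=\{y:\ 0<\pm(y-\langle v_\pm,z\rangle)<1/a_\pm\}.\tag{18}$$
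So the inner integrals in the first two limits of (17) differ from their values for $B=0$ by linear functions of $z$. These integrate to zero against $p_0$. ∎

**Proposition 6.3.** *On an orbit of type $r\ge1$, the rivals vanish in finite time and $\nabla F\to0$. Every sequence $t_l\to\infty$ has a subsequence along which the pair (12) converges to a stationary profile with*
$$a_j\ne0\ \text{ for all }j,\qquad\nabla G(A)=-rG(A)A,\qquad\omega G(A)=\Gamma .$$

*Proof.* *Step 1: slow times.* By Lemma 5.2, every sequence of slow times tending to infinity has a subsequence converging to a profile. The profile is stationary, by (17) and $|\nabla F|\le C/R$.

The map $T$ of Lemma 6.2 shows that $\{g<1,\ m<|z|<M\}$ contains two antipodal closed balls $\pm\mathcal O$. So, far along the subsequence, every unit vector $e$ satisfies
$$\mathbb E[\mathbf 1_K\sigma(\langle e,x\rangle)]\ge cR^{-r}\int_{\mathcal O}\big|\langle e^y,y\rangle/R+\langle e^z,z\rangle\big|\ge cR^{-r-1}\ge c\dot R .$$
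The sequence was arbitrary, so (16) holds with one constant at all late slow times. Hence the rivals vanish, and $|w_j|\ge cR$.

*Step 2: the block $A$ at all times.* Given $t_l\to\infty$, use (15) to choose $t_l'$ with $\mu(t_l')\to r$ and $\rho(t_l')-\rho(t_l)\to0$. These times are slow. Pass to a limiting profile $(A',B')$ along them. The columns of $A'$ are nonzero by Step 1.

By (5), (17) and Lemma 6.2, $|\nabla G(A')|\le rG(A')$. Homogeneity gives $\langle\nabla G(A'),A'\rangle=-rG(A')$. Since $|A'|=1$, we get $\nabla G(A')=-rG(A')A'$.

The bound $R|\nabla F|\ge c$ implies $|\dot W|\le CR|\dot F|$. Since $F+r\rho$ converges, $|W(t_l)-W(t_l')|=o(R)$. So a subsequence of $A(t_l)$ converges to an orthogonal image of $A'$.

*Step 3: the block $B$ at all times.* Suppose that $B(t_l)$ also converges. The limiting profile has $\Psi=\Gamma>0$. Suppose it is not stationary. The limits (17) are unchanged when $W(t_l)$ is perturbed by $o(1)$. So $|\nabla F|\ge c$ on balls of some fixed radius $\eta$ about $W(t_l)$, for all large $l$.

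The orbit leaves each of these balls. In doing so it lowers $F$ by at least $c\eta$, while $\rho$ changes by $o(1)$. This contradicts the convergence of $F+r\rho$.

So every finite limit is stationary, and has $|B|\le2/M$. In particular, the continuous function $|B(t)|$ cannot equal $3/M$ at arbitrarily late times. It is below $3/M$ at late slow times, so it is bounded. The remaining assertions follow from (17) and Lemma 6.2. ∎

**Proposition 6.4.** *For the flow with $U=0$, the initial points whose orbits have type $r$ with $1\le r\le k-2$ form a null set.*

*Proof.* Fix such an orbit and use the time $\tau=\int L\,dt$. It tends to infinity by (2), and $dW/d\tau=-\nabla F$.

*Step 1: the limiting Hessian.* Let $W_l$ be any sequence converging to a limiting profile of the orbit. Then $\nabla F(W_l)\to0$ by (17). Put $\omega_2=\int z_1^2p_0\,dz$. We claim that
$$\nabla^2F(W_l)[\xi,\xi]=\frac{\omega_2}\Gamma\sum_{i,j}(H_A)_{ij}\langle\xi_i^z,\xi_j^z\rangle+\langle\mathcal P_l\xi,\xi\rangle+o(|\xi|^2).\tag{19}$$
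Here $\mathcal P_l=0$ if $r\ge2$. If $r=1$, the forms $\langle\mathcal P_l\xi,\xi\rangle$ are nonnegative, uniformly bounded, and depend only on $\sum_j\xi_j$.

To prove this, use $\nabla^2F=\nabla^2L/L-\nabla F\otimes\nabla F$, and substitute $x=(y/R,z)$ in the formula for $\nabla^2L$. If $r\ge2$, then $B=0$. Dominated convergence in (6) and (7) gives (19), because the limiting integrals factor in $y$ and $z$.

If $r=1$, let $\mathcal P_l$ be the contribution of the part of $\{g=1\}$ where all neurons are active. It has the stated properties, with boundedness following from (7). The other faces converge to graphs over $z$, so dominated convergence applies to them. By (18), they lie over the whole ball $|z|<M$, and their integrals in $y$ are the same as for $B=0$. This proves (19).

*Step 2: if $r=1$, then $H_A\mathbf 1=0$.* All products $\langle\tilde w_i,\tilde w_j\rangle$ approach $\{-1,1\}$. By continuity, the division of the neurons into two sign groups is eventually constant.

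By (3) and (18), $R^2\frac d{dt}|w_j|\to\omega/(2a_\pm^2)$ along any sequence of times converging to a profile. This limit is the same within a group. By l'Hôpital's rule, $|w_i|/|w_j|\to1$ within a group.

So in every limiting profile the $a_j$ of one group are equal. The matrix $H_A$ has one diagonal block per group, equal to $\mathbf 1\mathbf 1^\top/a_\pm-\operatorname{diag}(1/|a_j|)$. Hence $H_A\mathbf 1=0$.

*Step 3: an expanding cone.* Let $P_1(\tau)$ be the orthogonal projection onto the span of $e_{r+1},\dots,e_d$. Let $P_2(\tau)$ be the orthogonal projection onto the negative eigenspace of $H_{A(\tau)}$. Define $\Pi\xi=P_1\xi P_2$. By Lemma 4.3, this projection has rank $(d-r)(k-r-1)\ge1$.

The limiting matrices $A$ form a compact set, and the number of negative eigenvalues of $H_A$ is constant. So both $P_1$ and $P_2$ have uniform spectral gaps. Since $dW/d\tau\to0$, the variation $\Pi(\tau+a)-\Pi(\tau)$ tends to zero uniformly in $a\in[0,1]$. Hence
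$$J(\tau)=\int_0^1\big(2\Pi(\tau+a)-I\big)\,da$$
satisfies $\|J\|\le1$, $J-(2\Pi-I)\to0$ and $dJ/d\tau\to0$.

We claim that there are $c,\eta>0$ such that, at all late $\tau$,
$$|W'-W(\tau)|\le\eta\ \text{ and }\ \langle J\xi,\xi\rangle\ge0\quad\Longrightarrow\quad-\langle J\xi,\nabla^2F(W')\xi\rangle\ge c|\xi|^2 .\tag{20}$$
By compactness, it suffices to check this along sequences with $\tau_l\to\infty$ and $|W_l'-W(\tau_l)|\to0$ that converge to a profile. Along such a sequence (19) applies.

In the limit, $\Pi$ is the negative spectral projection of the first term of (19). That term therefore contributes at least $c|\Pi\xi|^2-o(|\xi|^2)$ to the left side of the inequality in (20). By Step 2, $\mathcal P_l\Pi\to0$. So the second term contributes $\langle\mathcal P_l\xi,\xi\rangle+o(|\xi|^2)$. Finally, $\langle J\xi,\xi\rangle\ge0$ implies $|\Pi\xi|^2\ge(\frac12-o(1))|\xi|^2$. This proves (20).

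*Step 4: measure zero.* For an integer $N\ge1$, let $\mathcal B_N$ be the Borel set of matrices with nonzero columns and $L>0$ whose whole forward orbit satisfies $|\nabla L|\le L/N$. On such an orbit $\dot L\ge-L^2$, so $\tau$ runs to infinity.

Choose $N>2/(c\eta)$, with $c,\eta$ from (20). Since $\nabla F\to0$, our orbit lies in $\mathcal B_N$ at some late integer time $t_0$.

Start a second orbit at $W(t_0)+\xi$, where $|\xi|<\eta$ and $\langle J\xi,\xi\rangle>0$. Suppose that it also lies in $\mathcal B_N$, and let $\xi(\tau)$ be the difference of the two orbits. As long as $|\xi|\le\eta$ and $\langle J\xi,\xi\rangle>0$, (20) gives
$$\tfrac d{d\tau}\langle J\xi,\xi\rangle\ge(2c-\|dJ/d\tau\|)|\xi|^2\ge c\langle J\xi,\xi\rangle .$$
So $\xi$ stays in the cone, and $|\xi|$ reaches $\eta$. At that moment (20) gives $|\nabla F(W+\xi)-\nabla F(W)|\ge c\eta>2/N$, a contradiction.

Thus $\mathcal B_N$ misses a truncated open cone with vertex $W(t_0)$. So $W(t_0)$ belongs to $\mathcal B_N$ but is not a density point of it. By the Lebesgue density theorem, such points form a null set. The time-$t_0$ map is a local diffeomorphism, and there are countably many pairs $(N,t_0)$. ∎

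**Proposition 6.5.** *Let $2\le k\le d$. Suppose that an orbit has type $r=k-1$, and that $W$ has rank $k$ after the rivals vanish. Then the conclusions of Theorem 3.2(b) hold.*

*Proof.* By Proposition 6.3 and Lemma 4.4, every limiting $A$ is a regular simplex, and $\Gamma=\omega G(A)=\Gamma_k$. Together with (2), this gives the asymptotics of $R$, $L$ and $W^\top W$.

After the rivals vanish, $\mathcal E=\mathbb P(g=0)$. In the coordinates (12),
$$h=A^\top y+\lambda_kz_1\nu,$$
where $\nu$ is a unit vector spanning $\ker A$. We choose the sign of $e_k$ so that $\nu\to\mathbf 1/\sqrt k$. For fixed $z$, the set $\{y:h\le0\}$ has volume comparable to $(\lambda_k\sigma(-z_1))^r$. Therefore
$$\mathcal E\asymp(\lambda_k/R)^r .\tag{21}$$

Let $k\ge3$. Then $B\to0$ by Lemma 6.2, so $R^r\mathsf H[q]\to\big(\int_{\mathbb R^{d-r}}q\big)H_A$, with $A$ the regular simplex. The matrix $H_A$ is positive semidefinite by Lemma 4.3. Its off-diagonal entries are positive, so its trace is positive. By (9) and (2),
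$$\tfrac d{dt}\log\det(W^\top W)=-2\operatorname{tr}\mathsf H[q]\sim-c\,t^{-(k-1)/(k+1)},$$
with $c$ depending only on $k$ and $p$. Since $\log\det(W^\top W)=2\log\lambda_k+O(\log t)$, the claim about $\log\mathcal E$ follows from (21).

Let $k=2$. Then $R\mathcal E\asymp\lambda_2\le C$. On the part of $\{|x|\le M\}$ where both neurons are active, $g\le C\lambda_2$. So whenever $R\mathcal E$ is below a small constant, $\mathsf H_{12}[q]=0$. At such times (9) leaves both directions $\tilde w_j$ fixed, so $\mathcal E$ is constant and $R\mathcal E$ increases. Hence $R\mathcal E\ge c$, and $\mathcal E\asymp t^{-1/3}$. ∎

## 7. Conclusions and Future Work

For radial log-concave classes, the width alone selects the rate of gradient flow from almost every initialization. With $k\le d$ neurons, the weights surround the origin in a subspace of dimension $k-1$, the largest possible, and this dimension fixes the exponent. With $d+1$ or more neurons they surround it in the whole space, and they converge.

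Several questions remain open. Theorem 3.1 restricts the rates for non-radial densities, but we do not know whether the best rate is still generic there. Our results are asymptotic and do not bound the time needed to reach the final regime. They also do not cover a fixed step size or non-orthogonal subspaces, both of which appear in the experiments of [9].
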